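\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\ourparagraph}[1]{{\smallskip\noindent\textbf{#1.}}}
\newcommand{\lr}[2]{\llbracket #1; #2 \rrbracket}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\HH}{H}
\DeclareMathOperator{\V}{V}
\DeclareMathOperator{\Nm}{Nm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{recall}{Recall}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{center}
{\Large\bf Asymptotic Information-Flow Analysis of\\[2pt] Secure Three-Party Polynomial Computations}
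\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The output of a secure computation can betray its inputs, however good the protocol is. Ah-Fat and Huth measured this leakage for three parties and an affine function. We treat all integer polynomials. Fix the attacker's input, and let the inputs of the target and of the spectator be independent and uniform on $\{0,\dots,N\}$. Consider a fixed polynomial, evaluated over the integers, that depends on the spectator's input. We prove that the min-entropy of the target's input given the output is, up to a bounded term, one of
\[
\log N,\qquad \tfrac12\log\log N,\qquad (0.086\ldots)\log\log N+\tfrac32\log\log\log N,\qquad 0,
\]
and we give an algebraic criterion for each case. The last case includes every non-composite polynomial of degree at least three. For these polynomials we show that the entropy converges as $N\to\infty$, and we express the limit through their affine symmetries. The main step is that all but $O(N^{2-\delta})$ input pairs share their output only with their images under those symmetries, for some $\delta>0$. Neither homogeneity nor smoothness is assumed. We also derive bounds for non-uniform prior beliefs of high min-entropy.
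\end{abstract}

\section{Introduction}

A protocol for Secure Multi-party Computation (SMC) lets mutually distrustful parties evaluate a function while disclosing only its value \cite{yao}. Whether that value is safe to disclose depends on the function. A participant would therefore like to know which functions leave her input uncertain, and by how much.

Ah-Fat and Huth \cite{ah} studied this question for three parties: an attacker, a target with input $Y$ and a spectator with input $Z$. For affine functions and uniform priors, they found a closed form for the min-entropy $\HH(Y\mid O)$ of the target's input given the output $O$. If the coefficients are fixed and non-zero and both inputs range from $0$ to $N$, their formula shows that the target keeps all but boundedly many of her $\log N$ bits. They left functions with non-linear terms as an open direction.

We determine $\HH(Y\mid O)$, up to a bounded term, for every fixed integer polynomial evaluated over the integers. Once the attacker's input is fixed, the function is a polynomial $f(y,z)$, which we assume to depend on $z$. Write $f=g(h(y,z))$ with $g$ univariate of the largest possible degree, and call $h$ the \emph{core} of $f$. Theorem~\ref{thm:main} gives the following classification for independent uniform inputs in $\{0,\dots,N\}$, where $\kappa=1-(1+\ln\ln2)/\ln2=0.086\ldots$
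\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
Core $h$ & $\HH(Y\mid O)$, up to $O_f(1)$\\ \hline
affine & $\log N$\\
quadratic, discriminant not a square & $\frac12\log\log N$\\
quadratic, discriminant a non-zero square & $\kappa\log\log N+\frac32\log\log\log N$\\
any other & $0$
\end{tabular}
\end{center}
So the affine functions, followed by a univariate polynomial, are the only polynomials that preserve a positive fraction of the target's entropy.

When $f$ is its own core and belongs to the last row, we find the limit of $\HH(Y\mid O)$ (Theorem~\ref{thm:limit}). For degree at least three, the limit is at most $\log6$ bits, unless $f$ is a constant plus a monomial in two affine forms. It is zero if $f$ has no non-trivial rational affine symmetry.

These results rest on a theorem about the equation $f(y,z)=f(y',z')$. If $f$ is its own core and has degree at least three, then for all but $O(N^{2-\delta})$ pairs $(y,z)$, every solution $(y',z')$ in the input range comes from an affine symmetry of $f$ (Theorem~\ref{thm:collisions}). It follows that $f$ takes $(c_f+o(1))N^2$ distinct values, with $c_f>0$. To our knowledge, statements of this kind were available only for special shapes of $f$, such as binary forms and sums $g(y)+g(z)$.

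\ourparagraph{Outline of Paper}
Section~\ref{sec:method} explains the argument informally, and Section~\ref{sec:related} places it among earlier results. Section~\ref{sec:model} fixes the model. Section~\ref{sec:uniform} proves the results for uniform priors, and Section~\ref{sec:nonuniform} draws consequences for other priors. Examples follow in Section~\ref{sec:examples}, and open questions in Section~\ref{sec:conclusion}.

\ourparagraph{Notations}
We write $\lr{a}{b}$ for the integers from $a$ to $b$, and $\log$ for the binary logarithm. The notation $A\ll B$ means $A=O(B)$, and $A\asymp B$ means $A\ll B\ll A$. The parameter $N$ is always sufficiently large and $\eps>0$ is arbitrarily small. Implied constants may depend on $f$ and $\eps$. Varieties are complex, and the degree of an affine variety is that of its projective closure. For $W\subseteq\C^k$, we put $W(N)=W\cap\lr{-N}{N}^k$ and write $W_\infty$ for its set of points at infinity. A \emph{rational plane} is a two-dimensional affine subspace defined over $\Q$. A variety is a \emph{cylinder} if it is invariant under translation by some complex line.

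\section{Methodology}
\label{sec:method}

As in the affine case, the entropy is governed by the number $N_O$ of possible outputs. We must therefore understand \emph{collisions}, which are pairs of points $P=(y,z)$ and $P'=(y',z')$ with $f(P)=f(P')$.

\begin{example}
For $f=y^3+z^3+yz$, the points $(y,z)$ and $(z,y)$ always collide, so the attacker cannot tell which party holds which number. We will show that other collisions affect a vanishing fraction of the inputs. The target is thus left with one bit in the limit.
\end{example}

Quadratic cores of non-zero discriminant lead to two classical questions, namely counting norms from a quadratic field and counting the entries of a multiplication table. The new difficulty lies in degree $d\ge3$. Collisions are the integer points of a threefold $X\subseteq\C^4$ of degree $d$, and each symmetry of $f$ gives a plane in $X$. We need to show that far fewer than $N^2$ inputs take part in collisions outside planes.
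\begin{enumerate}
\item We sort the points into residue classes modulo products of small primes. Within a class, the determinant method lowers the dimension by one, provided that the current variety has good reduction at those primes. That variety itself depends on the primes. A combinatorial lemma resolves this circularity, and lets us lower the dimension repeatedly without enlarging the modulus (Theorem~\ref{thm:cover}).
\item For a threefold of degree at least four, this leaves about $N^{1.89}$ pieces. Each is a point or lies in a line, a plane or a quadric surface. Lines and quadrics of large height carry few points of a residue class, and those of small height can be counted directly (Theorem~\ref{thm:threefold}).
\item For cubic $f$, the degree of $X$ is too small for this count. We use the diagonal $P=P'$ to construct a fifth coordinate, which for most collisions is nearly an integer of size $N$. This lifts $X$ to a threefold of degree four (Lemma~\ref{lem:cubic}).
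\end{enumerate}

\section{Related Works}
\label{sec:related}

\subsection{Information Flow in Secure Multi-party Computation}

We measure leakage by min-entropy \cite{smith}, in the model of attackers, targets and spectators of Ah-Fat and Huth \cite{ah-tradeoff}. The reduction to the number of outputs is taken from their affine analysis \cite{ah}. Later studies treat particular functions, including digital goods auctions \cite{ah-auctions} and averages \cite{bbz}.

\subsection{Values of Polynomials in Two Variables}

Ford \cite{ford} found the order of magnitude of the multiplication table, and norms from quadratic fields are counted by Landau's method \cite{serre}. The two middle rows of our classification are adaptations of those results.

Hooley \cite{hooley} began the asymptotic count of the values of binary cubic forms. For binary forms of degree at least three and non-zero discriminant, Heath-Brown \cite{hb} showed that almost all values are represented in essentially one way, and Stewart and Xiao \cite{sx} obtained an asymptotic formula in terms of the automorphism group. Theorems~\ref{thm:collisions} and~\ref{thm:limit} are counterparts of these results, for inputs in a square and arbitrary non-composite polynomials, with a smaller power saving. For a form, collisions are rational points of a projective surface, and this reduction of dimension is unavailable in general. Sums $g(y)+g(z)$ have been studied by, among others, Wooley \cite{wooley} and Browning \cite{browning1,browning2}.

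\subsection{The Determinant Method}

The method is due to Bombieri and Pila \cite{bp} and, in its $p$-adic form, to Heath-Brown \cite{hb}. Lemmas~\ref{lem:det} and~\ref{lem:good} are versions of their arguments. Using squarefree moduli, and comparing auxiliary varieties at neighbouring moduli, are ideas of Salberger \cite{salberger}. We add Lemma~\ref{lem:walk}, which allows the comparison to be iterated.

Dimension growth estimates give $O(N^{2+\eps})$ collisions in degree at least four \cite{vermeulen}; see \cite{degree3} for recent work on dimension growth in degree three. In degree at least five, under a hypothesis on the leading form, the $\eps$ can be removed \cite{ccdn}. For such polynomials, boundedness of the entropy then follows from the Cauchy--Schwarz inequality. These estimates are at least as large as the contribution of the diagonal, so they do not identify the typical collisions or the limit of the entropy.

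\section{Information Flow Analysis in Secure Three-Party Polynomial Computations}
\label{sec:model}

Three parties with inputs $x$, $y$ and $z$ evaluate an integer polynomial, without modular wrap-around. The attacker knows $x$. We treat it as a constant and write the function as $f\in\Z[y,z]$, of degree $d$. The other two inputs are independent random variables $Y$ and $Z$ in $I=\lr{0}{N}$, and $O=f(Y,Z)$. The target's privacy is $\HH(Y\mid O)=-\log\V(Y\mid O)$, where
\begin{equation}
\label{eq:vuln}
\V(Y\mid O)=\sum_o\max_y\sum_{z\colon f(y,z)=o}p(y)p(z)
\end{equation}
is the success probability of the attacker's best guess for $Y$.

A constant $f$ reveals nothing. A non-constant polynomial in $y$ alone leaves at most $d$ candidates for $Y$, and hence at most $\log d$ bits. We set these cases aside.

\begin{assumption}
\label{ass:z}
The polynomial $f$ is fixed and depends on $z$.
\end{assumption}

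\begin{definition}
A polynomial is \emph{composite} if it equals $g(h)$ with $g\in\Q[t]$, $\deg g\ge2$ and $h\in\Q[y,z]$. We can always write $f=g(h)$ with $\deg g\ge1$ and $h\in\Z[y,z]$ non-composite, and we call such an $h$ a \emph{core} of $f$. The \emph{discriminant} of a quadratic polynomial with leading form $ay^2+byz+cz^2$ is $b^2-4ac$. The \emph{symmetry group} $G_f$ consists of the invertible affine maps $\phi$ of $\Q^2$ with $f\circ\phi=f$.
\end{definition}

\begin{recall}[Bertini--Krull; see \cite{bdn}]
\label{rec:bertini}
A non-constant, non-composite $h\in\Q[y,z]$ remains non-composite over $\C$. The polynomial $h-t$ is irreducible over the algebraic closure of $\C(t)$, and $h-c$ is irreducible over $\C$ for all but finitely many $c\in\C$.
\end{recall}

\section{Privacy under uniform prior beliefs}
\label{sec:uniform}

Throughout this section, $Y$ and $Z$ are uniform on $I$.

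\subsection{Reducing the entropy expression}

Let $N_O=|f(I^2)|$.

\begin{lemma}
\label{lem:reduce}
If $h$ is a core of $f$, then $\HH(Y\mid O)=\log\bigl(N^2/|h(I^2)|\bigr)+O(1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:vuln}, we have $(N+1)^2\V(Y\mid O)=\sum_o\max_y|\{z\in I\mid f(y,z)=o\}|$. At most $d$ values of $y$ make $f(y,\cdot)$ constant, and each affects a single term of this sum. Every other $y$ gives at most $d$ values of $z$ per output, which also shows that $N_O\ge(N+1)/d$. Hence
\[
N_O\le(N+1)^2\V(Y\mid O)\le dN_O+d(N+1)\le(d+d^2)N_O .
\]
Finally, $|h(I^2)|/d\le N_O\le|h(I^2)|$.
\end{proof}

\subsection{Quadratic cores of non-zero discriminant}

\begin{recall}[\cite{ford}; see also \cite{kouk}]
\label{rec:ford}
For $3\le N_1\le N_2$, the number of distinct products $ab$ of positive integers $a\le N_1$ and $b\le N_2$ is $\asymp N_1N_2(\log N_1)^{-\kappa}(\log\log N_1)^{-3/2}$.
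\end{recall}

\begin{recall}[Landau's method; see \cite{serre}]
\label{rec:landau}
Fix a quadratic field and an integer $M\ge1$. The number of positive integers up to $T$ that are coprime to $M$ and are norms of integral ideals is asymptotic to $cT/\sqrt{\log T}$, for some $c>0$.
\end{recall}

\begin{theorem}
\label{thm:quadratic}
Let $h\in\Z[y,z]$ be quadratic with discriminant $\Delta\ne0$. Then $|h(I^2)|\asymp\Phi(N)$, where
\[
\Phi(N)=\begin{cases}
N^2(\log N)^{-1/2}&\text{if $\Delta$ is not a square,}\\
N^2(\log N)^{-\kappa}(\log\log N)^{-3/2}&\text{if $\Delta$ is a square.}
\end{cases}
\]
\end{theorem}

\begin{proof}
In the first case let $\K=\Q(\sqrt\Delta)$, with ring of integers $\cO$. In the second let $\K=\Q\times\Q$ and $\cO=\Z\times\Z$, with $\Nm(a,b)=ab$. Moving the origin to the centre of $h$ and clearing denominators gives $h=c_0+c_1\Nm\circ\psi$, where $c_1\ne0$ and $\psi\colon\Z^2\to\cO$ is affine and injective. The upper bound follows from Recalls~\ref{rec:ford} and~\ref{rec:landau}.

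For the lower bound, choose an integer $M\ge1$, an element $\alpha_0\in\cO$ and an open disc $\Omega\subseteq(\K\otimes\R)^\times$, all independent of $N$, such that
\begin{equation}
\label{eq:coset}
(\alpha_0+M\cO)\cap N\Omega\subseteq\psi(I^2).
\end{equation}
We claim that there is a compact set $\Omega_0\subseteq(\K\otimes\R)^\times$ for which the elements of $\cO\cap N\Omega_0$ that are invertible modulo $M$ have $\gg\Phi(N)$ distinct norms.

Suppose that $\K$ is a field. By Recall~\ref{rec:landau}, there are $\gg\Phi(N)$ ideals with distinct norms in $[N^2/2,N^2]$, all coprime to $M$. Fix representatives of the ideal classes with norms coprime to $M$, and multiply each ideal by the representative that makes it principal. After multiplication by a unit, a generator has both conjugates of absolute value $\asymp N$. Each resulting norm arises boundedly often, which proves the claim.

Suppose that $\K=\Q\times\Q$. For $1\le a,b\le N$, write $a=sa'$ and $b=tb'$, where $a'b'$ is coprime to $M$ and every prime factor of $st$ divides $M$. The sum of $s^{-1/2}$ over all such $s$ converges. So only $O(N^{7/4})$ pairs $(a,b)$ have $\max(s,t)>\sqrt N$. Fix a small $\eta>0$. For given $s,t\le\sqrt N$, Recall~\ref{rec:ford} bounds the number of products with $a'\le\eta N$ by
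\[
O\bigl(\Phi(N)\min(\eta,s^{-1})t^{-1}\bigr)=O\bigl(\Phi(N)\eta^{1/2}s^{-1/2}t^{-1}\bigr).
\]
These bounds sum to $O(\eta^{1/2}\Phi(N))$, and the same holds for $b'\le\eta N$. For small enough $\eta$, there remain $\gg\Phi(N)$ products $ab$ with $a',b'>\eta N$. For these we have $s,t<1/\eta$, so $a'b'$ takes $\gg\Phi(N)$ values. The claim holds with $\Omega_0=[\eta,1]^2$.

Now fix $T$ so large that $Tu^{-1}\Omega$ meets every class of $\cO$ modulo $M$, for every $u\in\Omega_0$. Apply the claim with $N/T$ in place of $N$. For each element $\alpha=(N/T)u$ that it provides, choose $\gamma\in\cO\cap Tu^{-1}\Omega$ with $\gamma\alpha\equiv\alpha_0\pmod M$. Then $\gamma\alpha\in\psi(I^2)$ by \eqref{eq:coset}. The multipliers $\gamma$ have non-zero norm and lie in a fixed finite set. Hence the elements $\gamma\alpha$ have $\gg\Phi(N)$ distinct norms.
\end{proof}

\subsection{Covering the integer points of a variety}

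This subsection is independent of $f$. Fix $\theta\in(0,1)$. Constants here depend only on $\theta$, $\eps$, dimensions and degrees. In particular, they do not depend on coefficients.

\begin{definition}
List the monomials in $m$ variables by increasing degree, and let $\omega_m(s)$ be the sum of the degrees of the first $s$. A set $C\subseteq\Z^k$ is \emph{$(q,m)$-flat} if $q^{\omega_m(s)}$ divides $\det(F_i(\bx_j))_{i,j\le s}$ for every $s$, all integer polynomials $F_1,\dots,F_s$ and all $\bx_1,\dots,\bx_s\in C$. For $\xi\in(\Z/q\Z)^k$, we write
\[
W[q,\xi]=\{\bx\in W(N)\mid\bx\equiv\xi\pmod q\}.
\]
\end{definition}

\begin{lemma}
\label{lem:det}
Let $W\subseteq\C^k$ be irreducible, of dimension $m\ge1$ and degree $e>\theta^{-m}$. If $q\ge N^\theta$ and $C\subseteq W(N)$ is $(q,m)$-flat, then some polynomial of degree $O(1)$ vanishes on $C$ but not on $W$.
\end{lemma}

\begin{proof}
Take general linear forms $l_0,\dots,l_m$. On $W$, the forms $l_1,\dots,l_m$ are algebraically independent, and $l_0$ has degree $e$ over the field they generate. So for $t\ge e$, the polynomials of degree at most $t$ span a space of dimension at least $e(t-e)^m/m!$ on $W$. We can therefore choose monomials $F_1,F_2,\dots$ in the original coordinates that are linearly independent on $W$ and satisfy $\deg F_i\le(m!\,i/e)^{1/m}+e+1$.

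Put $\sigma=\sum_{i\le s}(m!\,i)^{1/m}$. The $i$th monomial in $m$ variables has degree at least $(m!\,i)^{1/m}-m$, so $\omega_m(s)\ge\sigma-ms$. A non-zero determinant formed with points of $C$ would thus satisfy
\[
N^{\theta(\sigma-ms)}\le|\det(F_i(\bx_j))|\le s!\,N^{e^{-1/m}\sigma+(e+1)s}.
\]
Since $\theta>e^{-1/m}$ and $\sigma/s\to\infty$, this is impossible for a large constant $s$ and large $N$. Hence a non-trivial combination of $F_1,\dots,F_s$ vanishes on $C$.
\end{proof}

\begin{lemma}
\label{lem:good}
Let $W\subseteq\C^k$ be irreducible, of dimension $m\ge1$ and degree $e$. Suppose that every polynomial of degree at most $e$ that vanishes on $W(N)$ vanishes on $W$. Then $W$ is defined over $\Q$. Moreover, there is an integer polynomial $J_W$, of degree at most $ke$ and with coefficients of size $N^{O(1)}$, that does not vanish identically on $W$ and has the following property. If $\bx\in W(N)$ and $q$ is squarefree and coprime to $J_W(\bx)$, then $W[q,\bx]$ is $(q,m)$-flat.
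\end{lemma}

\begin{proof}
The variety $W$ is cut out by the polynomials of degree at most $e$ that vanish on it. By hypothesis, these are the solutions of a linear system with integer entries of size $N^{O(1)}$. So $W$ is defined over $\Q$.

Number the coordinates so that $x_1,\dots,x_m$ are algebraically independent on $W$. For $i>m$, let $G_i(x_1,\dots,x_m,x_i)$ be an irreducible polynomial vanishing on $W$. Its degree is at most $e$. Up to scalars, it is the only polynomial in these variables of degree at most $\deg G_i$ that vanishes on $W(N)$. By Cramer's rule, we can take its coefficients to be integers of size $N^{O(1)}$. Put $J_W=\prod_{i>m}\partial G_i/\partial x_i$. No factor vanishes identically on $W$.

Let $p$ be a prime not dividing $J_W(\bx)$. By Hensel's lemma, the coordinates of the points $\bx'\in W[p,\bx]$ are given by power series over $\Z_p$ in the $m$ quantities $x_i'-x_i\in p\Z_p$, $i\le m$. The same then holds for the values of any integer polynomial. Expand a determinant of such values multilinearly in its rows. Terms in which two rows use the same monomial vanish, and every other term is divisible by $p^{\omega_m(s)}$. We apply this to each prime factor of $q$.
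\end{proof}

Two tuples are \emph{neighbours} if they differ in exactly one coordinate.

\begin{lemma}
\label{lem:walk}
Let $\cP_1,\dots,\cP_r$ be sets of size $M$, and let $E\subseteq\cP_1\times\dots\times\cP_r$ have more than $rBM^{r-1}$ elements. Then some $q\in E$ has the following property. For every set $\mathcal B$ of size at most $B$, a path of neighbours in $E$ leads from $q$ to a tuple with no coordinate in $\mathcal B$.
\end{lemma}

\begin{proof}
There are $rM^{r-1}$ axis-parallel lines in the product. While some line contains between $1$ and $B$ remaining elements of $E$, delete those elements. Each line is used at most once, so a non-empty set $E'$ survives. Every line that meets $E'$ contains more than $B$ of its elements. From any $q\in E'$, we can thus move each coordinate in turn out of $\mathcal B$ while staying in $E'$.
\end{proof}

\begin{theorem}
\label{thm:cover}
Let $X\subseteq\C^k$ be irreducible, defined over $\Q$ and of dimension $n\ge1$. Then $X(N)$ is a union of $O(N^{n\theta+\eps})$ sets, called \emph{cells}. Each cell is a single point or a set $W[q,\xi]$ with $q\ge N^\theta$, such that:
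\begin{enumerate}
\item $W\subseteq X$ is irreducible, defined over $\Q$, of dimension $m\ge1$ and of degree at most $\theta^{-m}$;
\item $W[q,\xi]$ is $(q,m)$-flat and has the same affine span as $W$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Parameters.} Put $e_0=\deg X$ and $e_{j+1}=e_jD_j$. Here $D_j\ge ke_j$ is a constant that is at least the degree bound of Lemma~\ref{lem:det} for all $m\le n$ and $\theta^{-m}<e\le e_j$. Choose $c$ such that $|J_W(\bx)|\le N^c$ in Lemma~\ref{lem:good} whenever $\deg W\le e_n$. Then set
\[
r=\lceil2^nk/\eps\rceil,\qquad B=\lceil cr/\theta\rceil,\qquad M=nrB+1 .
\]
Choose disjoint sets $\cP_1,\dots,\cP_r$, each consisting of $M$ primes from $[N^{\theta/r},2N^{\theta/r}]$. A non-zero value $J_W(\bx)$ is divisible by at most $B$ of these primes. We identify a tuple in $\cP_1\times\dots\times\cP_r$ with the product $q$ of its entries, so that $N^\theta\le q\le2^rN^\theta$.

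\emph{Lists.} For each such $q$, each $\xi\in(\Z/q\Z)^k$ and $0\le j\le n$, we build a list $\cL_j(q,\xi)$ of irreducible subvarieties of $X$, of dimension at most $n-j$ and degree at most $e_j$. Start with $\cL_0(q,\xi)=\{X\}$. For $j<n$, each $W\in\cL_j(q,\xi)$ contributes to $\cL_{j+1}(q,\xi)$ by the first of the following rules that applies.
\begin{enumerate}
\item[(a)] If $\dim W<n-j$, insert $W$.
\item[(b)] If some polynomial $F$ of degree at most $D_j$ vanishes on $W[q,\xi]$ but not on $W$, choose one and insert the components of $W\cap\{F=0\}$.
\item[(c)] Otherwise Lemma~\ref{lem:good} applies, and we fix a choice of $J_W$ that does not depend on $q$ or $\xi$. Insert the components of $W\cap\{J_W=0\}$. Also insert the components of $W\cap W'$ for every $W'\ne W$ in every list $\cL_j(q',\xi')$, where $q'$ is a neighbour of $q$ and $\xi'\equiv\xi$ modulo $\gcd(q,q')$. Finally, if $J_W(\xi)$ is coprime to $q$, \emph{record} $W[q,\xi]$ as a cell.
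\end{enumerate}
All these intersections are proper subvarieties of $W$, and B\'ezout's inequality gives the degree bounds. A recorded cell is flat by Lemma~\ref{lem:good}. Since rule (b) did not apply, the cell has the same affine span as $W$, and Lemma~\ref{lem:det} forces $\deg W\le\theta^{-\dim W}$.

\emph{Counting.} Let $L_j\ge1$ bound the lengths of the lists at stage $j$. Rule (c) consults $O(N^{k/r})$ lists, so we can take $L_{j+1}\ll L_j^2N^{k/r}$. Hence $L_j\ll N^{(2^j-1)k/r}\le N^\eps$.

Any $n+1$ coordinates satisfy on $X$ a primitive integer relation of degree at most $\deg X$. Modulo a prime $p$, these relations define a variety of bounded degree and of dimension at most $n$. So $X(N)$ meets $O(p^n)$ classes modulo $p$, and $O(q^n)$ classes modulo $q$. There are only $M^r=O(1)$ moduli. The lists attached to classes that meet $X(N)$ therefore have $O(N^{n\theta+\eps})$ members in total.

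\emph{Covering.} Let $\bx\in X(N)$ lie in no recorded cell. It remains to show that $\{\bx\}\in\cL_n(q,\bx)$ for some $q$. Let $A_j$ be the set of $q$ for which some member of $\cL_j(q,\bx)$ contains $\bx$. Thus $|A_0|=M^r$.

Fix $j<n$ and put $E=A_j\setminus A_{j+1}$. For $q\in E$, choose $W_q\in\cL_j(q,\bx)$ containing $\bx$. Since $q\notin A_{j+1}$, the variety $W_q$ falls under rule (c), we have $J_{W_q}(\bx)\ne0$, and $W_{q'}=W_q$ for every neighbour $q'\in E$. Since $\bx$ lies in no recorded cell,
\begin{equation}
\label{eq:bad}
\gcd\bigl(J_{W_q}(\bx),q\bigr)>1\qquad\text{for all }q\in E.
\end{equation}
Suppose that $|E|>rBM^{r-1}$. Take $q$ from Lemma~\ref{lem:walk}, and let $\mathcal B$ consist of the chosen primes that divide $J_{W_q}(\bx)$. We obtain $q^*\in E$ that is coprime to $J_{W_q}(\bx)$. The variety is constant along the path, so $W_{q^*}=W_q$, contradicting \eqref{eq:bad}. Hence $|E|\le rBM^{r-1}$ at every stage, and $|A_n|\ge M^r-nrBM^{r-1}>0$.
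\end{proof}

\subsection{Counting points on threefolds}

We use the following known estimates here and in the next subsection.

\begin{recall}
\label{rec:count}
\leavevmode
\begin{enumerate}
\item[(a)] An irreducible $W\subseteq\C^k$ of dimension $m\ge1$ and degree $e$ satisfies $|W(N)|\ll N^{m-1+1/e+\eps}$, with a constant depending only on $k$, $e$ and $\eps$ \cite{pila}.
\item[(b)] A fixed projective curve has $O(R^2)$ rational points of height at most $R$. A fixed irreducible projective surface other than a plane has $O(R^{2+\eps})$ such points \cite{hb,salberger}.
\item[(c)] A convex lattice polygon of area $A>0$ has $O(A^{1/3})$ vertices \cite{andrews}.
\item[(d)] Let $F\in\Q[t,\bx]$ be fixed, irreducible and of positive degree in $\bx$. Then $F(c,\bx)$ is reducible over $\Q$ for $O(N^{1/2}\log N)$ integers $|c|\le N$ \cite{cohen}.
\item[(e)] For non-zero integers $a,b,c$, the equation $as^2+bt^2=c$ has $O((|abc|N)^\eps)$ integer solutions with $|s|,|t|\le N$ \cite{vw}.
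\end{enumerate}
\end{recall}

By a \emph{quadric} we mean an irreducible surface of degree two. It spans an affine $3$-space. If it is defined over $\Q$, its \emph{height} is the covolume of the lattice of integer vectors parallel to that $3$-space. This is also the Euclidean height of the direction of the span, in Pl\"ucker coordinates.

\begin{theorem}
\label{thm:threefold}
Let $X\subseteq\C^k$ be an irreducible threefold defined over $\Q$, of degree at least four. Suppose that $X$ is not a cylinder and that $X_\infty$ contains no plane. Let $K$ be the number of quadrics $W\subseteq X$ defined over $\Q$ that have height at most $N^{0.29}$ and satisfy $W(N)\ne\emptyset$. Then all but
\[
O(N^{1.996}+KN^{1.415})
\]
points of $X(N)$ lie on rational planes contained in $X$. The constant depends only on $k$, $\deg X$ and $X_\infty$.
\end{theorem}

\begin{proof}
Discard all points on rational planes contained in $X$.

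\emph{Short lines.} Call a line in $X$ \emph{short} if its direction is given by a primitive integer vector $\bv$ with $|\bv|\le N^{0.33}$. Such a direction is a point of $X_\infty$. By Recall~\ref{rec:count}(b), there are $O(R^{2+\eps})$ of them with $R/2<|\bv|\le R$.

Fix one, with $v_i\ne0$, and put $\pi(\bx)=(v_ix_j-v_jx_i)_{j\ne i}$. The set $\{\bx\mid\bx+\C\bv\subseteq X\}$ is defined by equations of bounded degree. It is a proper subset of $X$, since $X$ is not a cylinder. So it equals $\pi^{-1}(\Gamma)$, where $\Gamma$ has boundedly many components, each of bounded degree and of dimension at most one. A component that is a line with two rational points pulls back to a rational plane. By Recall~\ref{rec:count}(a), the other components contain $O((NR)^{1/2+\eps})$ points of $\pi(X(N))$. Each of these has $O(N/R)$ preimages in $X(N)$. Summing over dyadic $R$, short lines carry at most
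\[
\sum_RO\bigl(R^{2+\eps}(NR)^{1/2+\eps}N/R\bigr)=O(N^{1.995+3\eps})
\]
points. We discard these as well. Two remaining points that are congruent modulo $q$ and lie on a common line of $X$ differ by a multiple of $q\bv$, with $|\bv|>N^{0.33}$. Therefore
\begin{equation}
\label{eq:line}
\text{a line of $X$ has }O(1+N^{0.67}/q)\text{ remaining points in each class modulo }q.
\end{equation}

\emph{Quadrics of small height.} Apply Theorem~\ref{thm:cover} to each of the $K$ quadrics, with $\theta=0.7072$. Since $\theta^{-2}<2$, every cell is a point or lies in a line. By \eqref{eq:line}, it has $O(1)$ remaining points. These quadrics thus contribute $O(KN^{1.4144+\eps})$ points, which we also discard.

\emph{The other points.} Apply Theorem~\ref{thm:cover} to $X$ with $\theta=0.63$. We have $\theta^{-1}<2$, $\theta^{-2}<3$ and $\theta^{-3}<4$. So each of the $O(N^{1.89+\eps})$ cells is a point, or its variety is a line, a rational plane or a quadric. By \eqref{eq:line}, a cell in a line has $O(N^{0.04})$ remaining points. We are left with cells $C=W[q,\xi]$ for which $W$ is a quadric of height greater than $N^{0.29}$.

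Let $\Lambda$ be the lattice of integer vectors parallel to the span of $W$. Fix $\bx_0\in C$, and let $\Lambda'\subseteq\Lambda$ be generated by $C-\bx_0$. It has rank three, because $C$ and $W$ have the same span. As $\Lambda$ is primitive in $\Z^k$, its coordinate functions extend to integer linear forms $u_1,u_2,u_3$. Apply flatness to the polynomials $1,u_1,u_2,u_3$. Since $\omega_2(4)=4$, any three vectors of $C-\bx_0$ have a determinant in $\Lambda$ that is divisible by $q^4$. So $\Lambda'$ has index at least $q^4$ in $\Lambda$, and covolume at least $N^{2.81}$.

Take a reduced basis $\mathbf b_1,\mathbf b_2,\mathbf b_3$ of $\Lambda'$. The $i$th coordinate of a vector of $C-\bx_0$ is $O(N/|\mathbf b_i|)$, and it is non-zero for at least one such vector. After reordering, $C$ therefore lies in a coordinate box with sides
\[
1\le B_1\le B_2\le B_3,\qquad B_1B_2B_3\ll N^{3-2.81}=N^{0.19}.
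\]
Fixing the first coordinate cuts $W$ in a plane curve of degree at most two. If this curve is an irreducible conic, the points on each real branch are in strictly convex position. Recall~\ref{rec:count}(c) then bounds their number by $O((B_2B_3)^{1/3})$. Otherwise the curve consists of lines, to which \eqref{eq:line} applies. Using $B_1\le(B_1B_2B_3)^{1/3}$, the number of remaining points in $C$ is
\[
\ll B_1(B_2B_3)^{1/3}+B_1N^{0.04}\ll N^{0.19\cdot5/9}+N^{0.19/3+0.04}\ll N^{0.1056}.
\]
All cells together contribute $O(N^{1.9956+\eps})$ points.
\end{proof}

\subsection{Collisions in degree at least three}

\begin{assumption}
In this subsection, $f$ is non-composite and $d\ge3$.
\end{assumption}

Let $f_d$ be the leading form of $f$. Put $F(P,P')=f(P)-f(P')$ and $X=\{F=0\}\subseteq\C^4$. By Recall~\ref{rec:bertini} and Gauss's lemma, $F$ is irreducible over $\C$. Call a point of $X(N)$ \emph{stray} if it lies on no rational plane contained in $X$.

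\begin{lemma}
\label{lem:planes}
\leavevmode
\begin{enumerate}
\item If $(P,P')\in X(N)$ is not stray, then $P'\in G_fP$ or $f(P)$ belongs to a fixed finite set.
\item A subvariety of $X$ of dimension at most two and bounded total degree has $O(N^{3/2+\eps})$ stray points.
\item If $f_d$ is not a power of a complex linear form, then $X$ is not a cylinder and $X_\infty$ contains no plane.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $\Pi\subseteq X$ be a rational plane through $(P,P')$. If the first projection is injective on $\Pi$, then $\Pi$ is the graph of a rational affine map $\phi$ with $f\circ\phi=f$. This map is invertible, since $f$ is not a polynomial in a single linear form. Otherwise $\Pi$ contains a line on which the first component is $P$. Then $f-f(P)$ has a linear factor, and Recall~\ref{rec:bertini} applies.

2. Components of dimension two and degree at least two are covered by Recall~\ref{rec:count}(a). The rational points of a plane not defined over $\Q$ are collinear. Such planes, and components of smaller dimension, contribute $O(N)$ points.

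3. If $X$ is invariant in a direction $(v,v')\ne0$, then the derivative of $F$ in that direction is divisible by $F$, and hence zero. So $\partial_vf$ and $\partial_{v'}f$ are constant, and some non-zero directional derivative annihilates $f_d$. This makes $f_d$ a power of a linear form.

A plane in $X_\infty$ corresponds to a linear factor $\ell(P)-\ell'(P')$ of $f_d(P)-f_d(P')$. Neither $\ell$ nor $\ell'$ is zero, since $f_d$ is not constant. So $f_d(P)$ depends only on $\ell(P)$, with the same conclusion.
\end{proof}

The first half of the next proof is the classical argument that characterises the Veronese surface by its conics.

\begin{lemma}
\label{lem:high}
If $d\ge4$ and $f_d$ is not a power of a complex linear form, then there are $O(N^{1.996})$ stray points.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:planes} and Theorem~\ref{thm:threefold}, it suffices to show that $K\ll N^{0.58}$. The quadrics in $X$ are parametrised by a locally closed subset of a Chow variety, which does not depend on $N$. We first show that this subset has dimension at most one.

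Suppose that it contains an irreducible family of dimension two. Each member has a three-dimensional family of plane sections, and shares only finitely many of them with any other member. So its general plane section lies on no other member. It follows that a general hyperplane section $\Sigma$ of the projective closure of $X$ carries a two-dimensional family of distinct irreducible conics.

The surface $\Sigma$ is irreducible. On a resolution of $\Sigma$, let $L$ be the hyperplane class and $C$ the class of the strict transform of a general conic of the family. Then $L^2=d\ge4$ and $L\cdot C=2$. Also $C^2\ge1$, since infinitely many of the conics pass through a general point. The Hodge index theorem gives $L^2C^2\le(L\cdot C)^2=4$. Equality must hold, so $L$ is numerically equivalent to $2C$, and every curve has even intersection number with $L$. However, the diagonal plane $P=P'$ meets $\Sigma$ in a line. Since $X$ is smooth at $(P,P)$ when $\nabla f(P)\ne0$, the surface $\Sigma$ is smooth at the general point of this line. Its strict transform has intersection number $1$ with $L$, a contradiction.

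Apart from finitely many, the quadrics in $X$ thus lie in finitely many irreducible families of dimension one. Consider one such family. If the direction of the span varies, it traces a projective curve, and each direction occurs boundedly often. By Recall~\ref{rec:count}(b), the family contributes $O(N^{0.58})$ to $K$.

If the direction is constant, the quadrics counted by $K$ lie in hyperplanes $\lambda=c$, where $\lambda$ is a fixed integer linear form and $c=O(N)$ is an integer. The restriction of $F$ to such a hyperplane has degree $d\ge4$, because $X_\infty$ contains no plane. It also has a quadratic factor over $\Q$. By Recall~\ref{rec:count}(d), this happens for $O(N^{1/2}\log N)$ values of $c$, and each gives at most $d/2$ quadrics.
\end{proof}

For cubics, we use the classical birational map from a cubic threefold containing a plane to an intersection of two hypersurfaces of degree two.

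\begin{lemma}
\label{lem:cubic}
If $d=3$ and $f_3$ is not the cube of a complex linear form, then there are $O(N^{2-1/2000+\eps})$ stray points.
\end{lemma}

\begin{proof}
Use the coordinates $U=(P+P')/2$ and $v=P'-P=(a,b)$. By Taylor's formula and Euler's identity,
\begin{equation}
\label{eq:cubic}
f(P')-f(P)=\partial_vf(U)+\tfrac14f_3(v)=aA+bB,
\end{equation}
where $A=\partial_yf(U)+\frac1{12}\partial_yf_3(v)$ and $B=\partial_zf(U)+\frac1{12}\partial_zf_3(v)$. Let $\chi(v)$ be the discriminant of the quadratic form $\partial_vf_3$. It is a non-zero multiple of the Hessian of $f_3$, and it is not identically zero because $f_3$ is not a cube. Define
\[
X'=\{(U,v,w)\in\C^5\mid A=bw,\ B=-aw\}.
\]

\emph{Geometry of $X'$.} Where $v\ne0$, forgetting $w$ is an isomorphism from the scheme given by these equations onto $X\setminus\{v=0\}$. Where $v=0$, the equations read $\nabla f(U)=0$ and define a set of dimension at most two. Every component has dimension at least three, so the scheme is an irreducible and generically reduced threefold.

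The leading forms of the two equations are the same equations for $f_3$ in place of $f$, and $f_3$ is non-composite. By the same argument and B\'ezout's theorem, they define an irreducible projective surface of degree four. So the homogenised equations have no component at infinity, $X'$ has degree four, and $X'_\infty$ contains no plane. Furthermore, $X'$ is not a cylinder. It is not invariant along the $w$-axis, and invariance in any other direction would make $X$ a cylinder.

\emph{Quadrics in $X'$.} Let $W\subseteq X'$ be a quadric with span $\Pi$. Both equations of $X'$ restrict on $\Pi$ to scalar multiples of the equation of $W$, not both zero. So $\Pi$ determines $W$, and some combination
\[
E=\sigma(A-bw)+\tau(B+aw),\qquad(\sigma,\tau)\ne(0,0),
\]
vanishes on $\Pi$. With $Q=\partial_{(\sigma,\tau)}f_3\ne0$, the leading form of $E$ is
\[
E_2=Q(U)+\bigl(\tfrac1{12}Q(v)+w(\tau a-\sigma b)\bigr).
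\]
The first summand has rank at least one, and rank two if $\chi(\sigma,\tau)\ne0$. The second has rank at least two, and rank three if $Q(\sigma,\tau)=3f_3(\sigma,\tau)\ne0$. But $E_2$ vanishes on a three-dimensional subspace of $\C^5$, so its rank is at most four. Hence $(\sigma:\tau)$ is one of the finitely many zeros of $\chi f_3$.

For each such $E$, the homogenisation has rank at least three and vanishes on a projective $3$-space in $\mathbb P^5$. Its rank is thus three or four, and the $3$-spaces on which it vanishes form one or two irreducible families of dimension one. The direction varies in each family. Indeed, infinitely many parallel $3$-spaces would be dense in the irreducible hypersurface $E=0$. Then $E$ would be invariant under a three-dimensional space of translations, and $E_2$ would have rank at most two. By Recall~\ref{rec:count}(b), $X'$ contains $O(R^2)$ quadrics defined over $\Q$ of height at most $R$.

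Dilating $X'$ changes neither its points at infinity nor the heights of its quadrics. Theorem~\ref{thm:threefold} therefore gives, uniformly in the positive integer $c$,
\begin{equation}
\label{eq:dilate}
(cX')(N')\text{ has }O\bigl((N')^{1.996}\bigr)\text{ points outside the rational planes of }cX'.
\end{equation}

\emph{Ordinary differences.} Put $T=N^{1/2000}$. Call $v$ \emph{ordinary} if $|v|\ge N/T$ and $\gamma=\gcd(a,b)\le T$. A stray point with ordinary $v$ lifts to a point $(U,v,w)\in X'$. The numbers $12bw=12A$ and $12aw=-12B$ are integers of size $O(N^2)$. So $12\gamma w$ is an integer and $w=O(TN)$. Thus $12\gamma(U,v,w)$ is an integer point of $12\gamma X'$ of size $O(T^2N)$.

The lifted point lies on no rational plane of $X'$. The projection to $X$ is injective near it, so such a plane would project to a rational plane through the stray point. Summing \eqref{eq:dilate} over $\gamma\le T$, we obtain $O(T^5N^{1.996})=O(N^{1.9985})$ stray points.

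\emph{Other differences.} There are $O(N^2/T)$ non-ordinary vectors $v$ of size $O(N)$. For fixed $v$, the vanishing of \eqref{eq:cubic} is the equation of a conic in $U$, whose leading form has discriminant $\chi(v)$. Let $\Theta(v)$ be the $3\times3$ determinant of this conic. It is a non-zero multiple of the quintic $\chi f_3$ plus a cubic form, so it is a non-zero polynomial.

The points of $X$ with $\chi(v)\Theta(v)=0$ form a fixed proper subvariety, which Lemma~\ref{lem:planes} covers. For any other $v$, completing the square and clearing denominators gives an equation as in Recall~\ref{rec:count}(e), with coefficients and unknowns of size $N^{O(1)}$. It has $O(N^\eps)$ solutions. Non-ordinary differences thus contribute $O(N^{2+\eps}/T)$ stray points.
\end{proof}

The \emph{fibre} of $P\in I^2$ is the set of $P'\in I^2$ with $f(P')=f(P)$.

\begin{theorem}
\label{thm:collisions}
Let $f\in\Z[y,z]$ be non-composite of degree $d\ge3$, and put $\delta=\min(1/(4d),1/3000)$. For all but $O(N^{2-\delta})$ points $P\in I^2$, the fibre of $P$ equals $G_fP\cap I^2$.
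\end{theorem}

\begin{proof}
Finitely many values of $f$ account for $O(N)$ points $P$. By Lemma~\ref{lem:planes}, it is enough to bound the number of $P\in I^2$ that occur in a stray point $(P,P')$. Lemmas~\ref{lem:high} and~\ref{lem:cubic} do this unless $f_d$ is a power of a linear form.

In that case $f_d=c\ell^d$, where $\ell$ has integer coefficients. Only $O(N^{2-1/(4d)})$ points have $|\ell(P)|<N^{1-1/(4d)}$. For the other points, a collision gives $\ell(P)^d-\ell(P')^d=O(N^{d-1})$, and hence
\[
\bigl||\ell(P)|-|\ell(P')|\bigr|\ll\frac{N^{d-1}}{|\ell(P)|^{d-1}}\le N^{1/4}.
\]
These collisions lie on $O(N^{1/4})$ hyperplane sections of $X$. By Lemma~\ref{lem:planes}, only $O(N^{7/4+\eps})$ of them are stray.
\end{proof}

\subsection{Measuring the size of the output domain}

Say that $f$ is \emph{of monomial type} if $f=\alpha+\beta\ell_1^a\ell_2^b$. Here $\alpha,\beta\in\Q$, the exponents $a,b$ are coprime positive integers, and $\ell_1,\ell_2$ are integer affine forms with independent linear parts.

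\begin{lemma}
\label{lem:group}
If $f$ is non-composite of degree at least three and is not of monomial type, then $G_f$ is finite.
\end{lemma}

\begin{proof}
Suppose that $G_f$ is infinite. Then the algebraic group of complex affine symmetries of $f$ contains a copy of the additive or of the multiplicative group.

An additive subgroup acts by $\exp(tA)$, where $A$ is a nilpotent $3\times3$ matrix. Its general orbit is a line or a conic. This is impossible, since the general level curve of $f$ is irreducible of degree $d\ge3$.

A multiplicative subgroup fixes a point and acts diagonally in suitable affine coordinates $\ell_1,\ell_2$. It has the non-constant invariant $f$, so its invariants are the polynomials in one monomial $\ell_1^a\ell_2^b$ with $\gcd(a,b)=1$. As $f$ is non-composite, $f=\alpha+\beta\ell_1^a\ell_2^b$. Since $a+b\ge3$, the exponents are positive and distinct. Every automorphism of $\C$ fixes $\alpha$, which is the only value with a reducible level curve. It also fixes the two lines of that curve, since their multiplicities differ. So $\alpha$ and both lines are defined over $\Q$, and $f$ is of monomial type.
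\end{proof}

\begin{lemma}
\label{lem:tight}
Let $f$ be non-composite, and either of degree at least three or quadratic with discriminant zero. For every $\eta>0$, there is a finite set $G^\eta\subseteq G_f$ containing the identity such that, for large $N$, the fibre of $P$ lies in $G^\eta P$ for all but $\eta N^2$ points $P\in I^2$.
\end{lemma}

\begin{proof}
If $d\ge3$ and $f$ is not of monomial type, we take $G^\eta=G_f$, by Lemma~\ref{lem:group} and Theorem~\ref{thm:collisions}.

Let $f$ be of monomial type with $a+b\ge3$, and ignore the $O(N)$ points with $\ell_1\ell_2=0$. Since $\gcd(a,b)=1$, a collision satisfies
\[
\ell_1(P')=(i/j)^b\ell_1(P),\qquad\ell_2(P')=(j/i)^a\ell_2(P)
\]
for some coprime non-zero integers $i,j$. These equations define an element of $G_f$. Put $R=\max(|i|,|j|)$. Then $\ell_1(P)=j^bs$ and $\ell_1(P')=i^bs$ for a non-zero integer $s=O(N/R^b)$. Similarly, there are $O(N/R^a)$ possibilities for $\ell_2(P)$. The pairs $(i,j)$ with $R>R_0$ thus affect $O(\sum_{R>R_0}R\cdot N^2/R^3)=O(N^2/R_0)$ points. We take $R_0$ large.

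In the quadratic case, $f=\alpha\ell_1^2+\ell_2$, where $\alpha\ne0$, $\ell_1$ is an integer linear form and $\ell_2$ is affine. Their linear parts are independent, since $f$ is non-composite. A collision gives $\ell_1(P)^2-\ell_1(P')^2=O(N)$. Outside $O(N^2/R_0)$ points we have $|\ell_1(P)|\ge N/R_0$, and then $\ell_1(P')=\pm\ell_1(P)+j$ for an integer $j=O(R_0)$. So $P'$ is the image of $P$ under the symmetry
\[
(\ell_1,\ell_2)\longmapsto(\pm\ell_1+j,\ \ell_2\mp2\alpha j\ell_1-\alpha j^2).
\]
Again we take $R_0$ large.
\end{proof}

\begin{definition}
\label{def:S}
Let $u$ be uniform in $[0,1]^2$, and let $\rho$ be an independent Haar-random point of $\widehat\Z^2$. Thus $\rho$ is a compatible choice of a uniform residue pair modulo every integer. Write $\phi_0$ for the linear part of an affine map $\phi$, and define the random set
\[
S=\{\phi\in G_f\mid\phi_0(u)\in[0,1]^2\text{ and }\phi(\rho)\text{ is integral}\}.
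\]
The second condition depends only on $\rho$ modulo a common denominator of the coefficients of $\phi$. The set $S$ always contains the identity. Let $\mu(S)$ be the largest number of its members that have the same first coordinate function.
\end{definition}

\begin{theorem}
\label{thm:limit}
Let $f$ be non-composite, and either of degree at least three or quadratic with discriminant zero. Then $S$ is almost surely finite, and
\[
\lim_{N\to\infty}\frac{N_O}{N^2}=\mathbb E\Bigl[\frac1{|S|}\Bigr]>0,\qquad
\lim_{N\to\infty}\HH(Y\mid O)=-\log\mathbb E\Bigl[\frac{\mu(S)}{|S|}\Bigr].
\]
If $d\ge3$ and $f$ is not of monomial type, then both expectations are rational, and the limit of the entropy is at most $\log6$. If $G_f$ is trivial, this limit is $0$.
\end{theorem}

\begin{proof}
Let $P$ be uniform in $I^2$. Let $n(P)$ be the size of its fibre, and let $m(P)$ be the largest number of points of the fibre with a common first coordinate. Grouping the inputs by output gives
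\begin{equation}
\label{eq:average}
\frac{N_O}{(N+1)^2}=\mathbb E\Bigl[\frac1{n(P)}\Bigr],\qquad\V(Y\mid O)=\mathbb E\Bigl[\frac{m(P)}{n(P)}\Bigr].
\end{equation}

Fix a finite set $G'$ with $G^\eta\subseteq G'\subseteq G_f$. The scaled point $P/N$ and the residue of $P$ modulo any fixed integer are asymptotically independent and uniform. Hence the set $S_N=\{\phi\in G'\mid\phi(P)\in I^2\}$ converges in distribution to $S\cap G'$. Outside finitely many lines, distinct members of $G'$ take distinct values at $P$, and so do their distinct first coordinate functions. By Lemma~\ref{lem:tight}, with probability at least $1-\eta-o(1)$ we therefore have
\[
S_N\subseteq G^\eta,\qquad n(P)=|S_N|,\qquad m(P)=\mu(S_N).
\]
Letting $G'$ exhaust the countable group $G_f$ shows that $S\subseteq G^\eta$ with probability at least $1-\eta$. So $S$ is almost surely finite. All the ratios concerned lie in $[0,1]$, so the averages in \eqref{eq:average} differ from the claimed expectations by at most $2\eta+o(1)$. We now let $\eta$ tend to $0$.

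Suppose that $d\ge3$ and that $f$ is not of monomial type, so that $G_f$ is finite. The distribution of $S$ is then determined by areas of rational polygons and by densities of residue classes, which are rational numbers. The map $\phi\mapsto\phi_0$ embeds $G_f$ in $\mathrm{GL}_2(\Q)$. For an invariant inner product, the elements of determinant one form a group of rotations of order $1$, $2$, $3$, $4$ or $6$, and of index at most two. An open half-plane bounded by a line through the origin contains at most three points of a non-zero orbit of this group. The set $[0,1]^2\setminus\{0\}$ lies in such a half-plane, so $|S|\le6$ almost surely. If $G_f$ is trivial, then $\mu(S)=|S|=1$.
\end{proof}

We can now assemble the classification.

\begin{theorem}
\label{thm:main}
Let $f\in\Z[y,z]$ depend on $z$, and let $h$ be a core of $f$. Let $Y$ and $Z$ be independent and uniform on $\lr{0}{N}$. If $h$ is quadratic, write $\Delta$ for its discriminant. Then, as $N\to\infty$,
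\[
\HH(Y\mid O)=O_f(1)+\begin{cases}
\log N&\text{if }\deg h=1,\\
\frac12\log\log N&\text{if $\deg h=2$ and $\Delta$ is not a square,}\\
\kappa\log\log N+\frac32\log\log\log N&\text{if $\deg h=2$ and $\Delta$ is a non-zero square,}\\
0&\text{otherwise.}
\end{cases}
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduce}, we only need the order of $|h(I^2)|$. For affine $h$ it is $N$. The next two cases are Theorem~\ref{thm:quadratic}. In the last case it is $N^2$, by Theorem~\ref{thm:limit} applied to $h$.
\end{proof}

\section{Privacy bounds under non-uniform prior beliefs}
\label{sec:nonuniform}

Expression \eqref{eq:vuln} is monotone and homogeneous in the weights $p(y)p(z)$. Theorem~\ref{thm:main} therefore remains true if both priors stay within a constant factor of the uniform distribution. The power saving in Theorem~\ref{thm:collisions} lets us bound the entropy for much more concentrated priors. As usual, $\HH(Y)=-\log\max_yp(y)$.

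\begin{theorem}
\label{thm:priors}
Let $f$ be non-composite, of degree at least three and not of monomial type, and let $\delta$ be as in Theorem~\ref{thm:collisions}. There is a constant $C_f$ such that, for all independent priors on $I$,
\[
\V(Y\mid O)\ge\frac{1-C_fN^{2-\delta}\,2^{-\HH(Y)-\HH(Z)}}{|G_f|}.
\]
In particular, if $\HH(Y)+\HH(Z)\ge(2-\delta/2)\log N$, then $\HH(Y\mid O)\le\log|G_f|+O(N^{-\delta/2})$.
\end{theorem}

\begin{proof}
The group $G_f$ is finite by Lemma~\ref{lem:group}. The exceptional points of Theorem~\ref{thm:collisions} have total probability at most $C_fN^{2-\delta}2^{-\HH(Y)-\HH(Z)}$. Every other point produces an output $o$ with at most $|G_f|$ preimages. The term of such an output in \eqref{eq:vuln} is at least $p(o)/|G_f|$. Summing these terms gives the bound.
\end{proof}

\section{Examples}
\label{sec:examples}

The first example shows that the attacker's own input can select any of the four regimes.

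\begin{example}
Let the parties compute $y^2+xyz+4z^2+(x-4)y$, whose discriminant is $x^2-16$.
\begin{enumerate}
\item For $x=4$ the function is $(y+2z)^2$, and the target keeps $\log N+O(1)$ bits.
\item For $x=0$ the discriminant is $-16$, and she keeps $\frac12\log\log N+O(1)$ bits.
\item For $x=5$ the discriminant is $9$, and she keeps $\kappa\log\log N+\frac32\log\log\log N+O(1)$ bits.
\item For $x=-4$ the function is $(y-2z)^2-8y$, and she keeps only $O(1)$ bits.
\end{enumerate}
\end{example}

The next two examples evaluate the limit of Theorem~\ref{thm:limit}, first for finite groups and then for an infinite one.

\begin{example}
Let $f=y^3+cz^3+yz$ with $c\in\{1,2\}$. Its leading form is not a cube, so $f$ is non-composite. No non-zero translation preserves a non-composite cubic, so a symmetry is determined by its linear part. That linear part preserves $y^3+cz^3$, and hence preserves its Hessian, a multiple of $yz$, up to a scalar. It is therefore diagonal or antidiagonal. Over $\Q$, a diagonal one must be the identity, and an antidiagonal one requires $c$ to be a cube.

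For $c=2$, the group $G_f$ is trivial and $\HH(Y\mid O)\to0$. For $c=1$, it consists of the identity and the exchange of $y$ and $z$. Then $|S|=2$ and $\mu(S)=1$, so $\HH(Y\mid O)\to1$.
\end{example}

\begin{example}
Let $f=y+z^2$. Almost surely, $S$ consists of the maps $(y,z)\mapsto(y-2jz-j^2,z+j)$ with $j\in\Z$ and $u_1-2ju_2\in[0,1]$. Their first coordinate functions are distinct, so $\mu(S)=1$. For fixed $u_2$, the mean of $1/|S|$ is the length of the image of $[0,1]$ in $\R/2u_2\Z$, which is $\min(1,2u_2)$. Integrating gives $3/4$, so $\HH(Y\mid O)\to\log(4/3)$. This agrees with the direct count $N_O=N+1+\sum_{z=0}^{N-1}\min(2z+1,N+1)$.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

For a fixed three-party integer polynomial and uniform inputs, the target's residual min-entropy follows one of four growth rates. If the polynomial depends on the spectator's input, the rate can be read from its core. When the core has degree at least three, enlarging the input range gives the target only boundedly many bits. For non-composite polynomials of such degrees, those bits are asymptotically accounted for by affine symmetries.

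Our error terms depend on the coefficients, and hence on the attacker's input. The exponent $\delta$ is also small. The results thus describe large input ranges, and do not give numerical guarantees for a prescribed $N$. Estimates that are uniform in the coefficients would be needed against an attacker whose input grows with $N$. It would also be useful to identify the bounded term for composite polynomials and in the two intermediate regimes, and to classify polynomials with several spectators.

\begin{thebibliography}{99}

\bibitem{yao} A.~C. Yao. Protocols for secure computations. In \emph{Proc. 23rd FOCS}, 1982.

\bibitem{ah} P.~Ah-Fat and M.~Huth. Scalable information-flow analysis of secure three-party affine computations. arXiv:1901.00798, 2019.

\bibitem{smith} G.~Smith. On the foundations of quantitative information flow. In \emph{Proc. FoSSaCS}, 2009.

\bibitem{ah-tradeoff} P.~Ah-Fat and M.~Huth. Optimal accuracy-privacy trade-off for secure multi-party computations. arXiv:1803.00436, 2018.

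\bibitem{ah-auctions} P.~Ah-Fat and M.~Huth. Two and three-party digital goods auctions: scalable privacy analysis. arXiv:2009.09524, 2020.

\bibitem{bbz} A.~Baccarini, M.~Blanton and S.~Zou. Understanding information disclosure from secure computation output: a study of average salary computation. arXiv:2209.10457, 2022.

\bibitem{ford} K.~Ford. The distribution of integers with a divisor in a given interval. \emph{Ann. of Math.} 168, 2008.

\bibitem{serre} J.-P. Serre. Divisibilit\'e de certaines fonctions arithm\'etiques. \emph{Enseign. Math.} 22, 1976.

\bibitem{hooley} C.~Hooley. On binary cubic forms. \emph{J. reine angew. Math.} 226, 1967.

\bibitem{hb} D.~R. Heath-Brown. The density of rational points on curves and surfaces. \emph{Ann. of Math.} 155, 2002.

\bibitem{sx} C.~L. Stewart and S.~Y. Xiao. On the representation of integers by binary forms. \emph{Math. Ann.} 375, 2019. arXiv:1605.03427.

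\bibitem{wooley} T.~D. Wooley. Sums and differences of two cubic polynomials. \emph{Monatsh. Math.} 129, 2000.

\bibitem{browning1} T.~D. Browning. Equal sums of like polynomials. arXiv:math/0507541, 2005.

\bibitem{browning2} T.~D. Browning. The polynomial sieve and equal sums of like polynomials. arXiv:1306.6767, 2013.

\bibitem{bp} E.~Bombieri and J.~Pila. The number of integral points on arcs and ovals. \emph{Duke Math. J.} 59, 1989.

\bibitem{salberger} P.~Salberger. Counting rational points on projective varieties. \emph{Proc. London Math. Soc.} 126, 2023.

\bibitem{vermeulen} F.~Vermeulen. Dimension growth for affine varieties. arXiv:2311.05433, 2023.

\bibitem{degree3} \emph{The dimension growth conjecture in degree three.} Preprint, arXiv:2612.12301, 2026.

\bibitem{ccdn} W.~Castryck, R.~Cluckers, P.~Dittmann and K.~H. Nguyen. The dimension growth conjecture, polynomial in the degree and without logarithmic factors. \emph{Algebra Number Theory} 14, 2020.

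\bibitem{bdn} A.~Bodin, P.~D\`ebes and S.~Najib. Indecomposable polynomials and their spectrum. \emph{Acta Arith.} 139, 2009.

\bibitem{kouk} D.~Koukoulopoulos. On the number of integers in a generalized multiplication table. \emph{J. reine angew. Math.} 689, 2014.

\bibitem{pila} J.~Pila. Density of integral and rational points on varieties. \emph{Ast\'erisque} 228, 1995.

\bibitem{andrews} G.~E. Andrews. A lower bound for the volume of strictly convex bodies with many boundary lattice points. \emph{Trans. Amer. Math. Soc.} 106, 1963.

\bibitem{cohen} S.~D. Cohen. The distribution of Galois groups and Hilbert's irreducibility theorem. \emph{Proc. London Math. Soc.} 43, 1981.

\bibitem{vw} R.~C. Vaughan and T.~D. Wooley. Further improvements in Waring's problem. \emph{Acta Math.} 174, 1995.

\end{thebibliography}

\end{document}
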